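\documentclass[12pt,letterpaper,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimal Sufficiency and Efficient Estimation of Population Size with Link-Tracing Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The minimal sufficient statistic is found for a stratified link-tracing design with any number of waves and unknown tracing probabilities. This strengthens the sufficiency theorem of \cite{V17}, which covers one wave and known tracing probabilities, and it gives a Rao-Blackwell procedure that involves no design parameter. For reciprocated networks of bounded degree and small sampling fractions, the local asymptotic minimax mean squared error for the population size is determined exactly. It is the same whether or not the tracing probabilities are known. On regular networks without short cycles, a new estimator improves on the earlier Rao-Blackwell estimator by a factor that grows as the square of the degree.
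\end{abstract}

\section{Introduction}

An investigator who traces links through a hidden population seldom knows how likely a nomination is to end in an interview. This paper determines how far such a sample can be reduced without losing information, and how precisely the population size can be estimated from it.

The design is that of \cite{V17}, who built on the estimators of \cite{FS94} and the Rao-Blackwell strategy of \cite{VT17}. His theorem states that, after one wave, the unordered sample and the initial sample sizes are sufficient for the strata sizes, the initial selection probabilities and the population mean. The tracing probabilities have to be known, and he lists unknown tracing probabilities and the use of later waves as open topics. The theorem does not address minimality, nor whether the resulting estimators are the best available.

The improvements obtained here are: 1) a statistic that is \emph{minimal} sufficient when the tracing probabilities are \emph{unknown}, for any directed network and any number of waves; 2) a proof that the earlier statistic is minimal sufficient when these probabilities are known, again for any number of waves; 3) for reciprocated networks of bounded degree, the exact local asymptotic minimax risk for the population size, with a lower bound over all estimators matched by functions of the new statistic; and 4) a proof that the earlier Rao-Blackwell estimator can exceed this risk by an arbitrarily large factor, already in the original one-wave design.

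Minimal sufficiency for a fully known survey design goes back to \cite{Basu69}. For snowball samples in which every link is traced, \cite{SBK26} give a minimal sufficient statistic for the edge probability of an Erd\H{o}s-R\'enyi model, and \cite{VT14} estimate the population size under a block model. No model for the network is assumed here. Contacts between separately started parts of a sample have been used as recaptures by \cite{KBM12} and \cite{Khan17}; what is added here is their optimal design-based weighting and the matching lower bound. Efficiency bounds for capture-recapture from lists are given by \cite{DKJ21}.

\section{Sampling Design}

The notation follows \cite{V17} where possible. The population $U$ has $N$ units, split into strata $U_1,\dots,U_K$ of sizes $N_1,\dots,N_K$. Labels are arbitrary points of $[0,1]$, so that they reveal nothing about $N$. Unit $i$ has stratum $k(i)$ and response $z_i$. Put $y_{i,j}=1$ if there is a link from $i$ to $j\neq i$, and $y_{i,j}=0$ otherwise; self-nominations play no role and are omitted. Write $y_i^{k+}=\sum_{j\in U_k}y_{i,j}$ and $w_{l,k}=\sum_{i\in U_l}y_i^{k+}$. The units, strata, links and responses are together denoted by $G$.

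Each unit of $U_k$ enters the initial sample $S_0$ with probability $\alpha_k\in(0,1)$, and is then called a \emph{seed}. Each link from $U_l$ to $U_k$ is \emph{open}, meaning that an attempt to trace it would succeed, with probability $\beta_{l,k}=1-q_{l,k}\in(0,1)$. All of these events are independent, including those for the two directions of a reciprocated link.

Fix the number of waves $T\in\{1,2,\dots,\infty\}$. For $A\subseteq U$, define $S(A)$ to be the set of units reachable from $A$ along at most $T$ open links. The final sample is $S=S(S_0)$. The wave number $t_j$ of $j\in S$ is the length of a shortest open path from $S_0$ to $j$, and $t_j=\infty$ for $j\notin S$. Let $S_{tk}$ be the set of units of $U_k$ in wave $t$, and let $n_{0k}=|S_{0k}|$. The observed data and the reduced data are
\begin{align*}
d_0&=\{i,k(i),y_i^{k+},y_{i,j},z_i,t_i:\ i,j\in S,\ k=1,\dots,K\},\\
d_R&=\{i,k(i),y_i^{k+},y_{i,j},z_i,n_{0k}:\ i,j\in S,\ k=1,\dots,K\}.
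\end{align*}
It is not recorded which links were open. The case $T=1$ is the setting of \cite{V17}.

For $j\in S\setminus S_0$, let $b_{l,j}$ be the number of links into $j$ from the units of $U_l$ in wave $t_j-1$, and let $b_j=(b_{1,j},\dots,b_{K,j})$. If $j\in U_k$, at least one of these links is open with probability $\pi_k(b_j;\beta)$, where
\[
\pi_k(b;\beta)=1-\prod_{l=1}^Kq_{l,k}^{\,b_l}.
\]

\section{Estimation}\label{sec:est}

In this section $T$ is finite, and a \emph{network} is a population whose links are reciprocated and whose degrees are at most a given number $\Delta$. Section \ref{sec:suff} needs none of these restrictions. Write $\eps=\alpha_1$, $a_k=\alpha_k/\eps$, $\gamma=(a,\beta)$ and $a^A=\prod_{i\in A}a_{k(i)}$. The ratios $a$ and the probabilities $\beta$ are comparatively easy to estimate. The difficulty lies in $\eps$, which is estimated by comparing configurations grown from two seeds with those grown from one.

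\subsection{Types and Weights}

The \emph{type} of a set $C\subseteq U$ is the isomorphism class of the graph induced on $C$, with each unit marked by its stratum and its counts $y_i^{1+},\dots,y_i^{K+}$. For a connected set $C$ of type $H$ and $\nu=1,2$, define
\begin{equation}\label{eq:W}
W_\nu(H)=\sum_{A\subseteq C,\ |A|=\nu}a^A\,P(S(A)=C).
\end{equation}
This depends only on $H$ and $\gamma$, because the event $S(A)=C$ is decided by the links inside $C$ and the links leaving it. Let $\cH_\nu$ be the set of connected types that occur in some network and have $W_\nu(H)>0$. It is finite and does not depend on $\gamma$.

For $H\in\cH_1\cup\cH_2$, let $m_G(H)$ be the number of sets of type $H$ in $G$, and call $\rho_G=m_G/N$ the \emph{profile} of $G$. The vector $m_G$ is additive over disjoint unions. Its one-unit types lie in $\cH_1$, and their counts add up to $N$. Below, $\ip{\phi}{m}$ denotes $\sum_H\phi(H)m(H)$, summed over the domain of $\phi$.

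Define $\Phi$ to be the linear space of weights $\phi:\cH_2\to\mathbb{R}$ for which some $\psi:\cH_1\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:Phi}
\ip{\phi}{m_F}=\ip{\psi}{m_F}\qquad\text{for every network }F.
\end{equation}
This space depends only on $K$, $T$ and $\Delta$. Fix a linear choice $\phi\mapsto\psi_\phi$ of such a $\psi$. For $\rho\geq0$ and $\eta\geq0$ define
\begin{equation}\label{eq:I}
I_\eta(\rho,\gamma)=\max_{\phi\in\Phi}\ \sum_{H\in\cH_2}\bigg[\rho(H)\Big\{2\phi(H)-\frac{\phi(H)^2}{W_2(H)}\Big\}-\eta\,\phi(H)^2\bigg],\qquad I=I_0.
\end{equation}
Completing the square turns this into a least squares problem:
\begin{equation}\label{eq:LS}
I(\rho,\gamma)=\ip{W_2}{\rho}-\min_{\phi\in\Phi}\sum_{H\in\cH_2}\rho(H)\frac{\{\phi(H)-W_2(H)\}^2}{W_2(H)}.
\end{equation}

Two choices of weights are used. The \emph{adaptive weights} $\phi_\eta(\rho,\gamma)$ are the maximizer in (\ref{eq:I}) for $\eta>0$. By strict concavity they are unique and continuous in $(\rho,\gamma)$.

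The second choice is explicit. Let $\tau$ be an unoriented path with at least one edge, not necessarily induced, and let $\partial\tau$ be its pair of ends. Call $\tau$ \emph{covered} if each of its units can be reached from $\partial\tau$ by at most $T$ open links along $\tau$, and let $\kappa(\tau)$ be the probability of this event. For a set $C$ of type $H\in\cH_2$, the \emph{path weights} are
\begin{equation}\label{eq:path}
\phi_{\rm path}(H)=\sum_{\tau\text{ in }C}a^{\partial\tau}\,P\big(\tau\text{ is covered and }S(\partial\tau)=C\big).
\end{equation}
They are polynomials in $\gamma$, and Claim 5 of the supplementary materials shows that $\phi_{\rm path}\in\Phi$.

\subsection{Design Parameter Estimation}

Let $r_{l,k}$ count the links from $S_{0l}$ to $S_{0k}$, and let $s_{l,k}$ count those from $S_{0l}$ to $U_k\setminus S_{0k}$. Since $E[r_{l,k}+s_{l,k}]=\alpha_lw_{l,k}$ and $w_{k,1}=w_{1,k}$, the quantities $a_k$ and $\eps N$ are estimated by
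\[
\hat a_k=\frac{r_{k,1}+s_{k,1}+1}{r_{1,k}+s_{1,k}+1},\qquad \hat M=\sum_{k=1}^K\frac{n_{0k}}{\hat a_k}.
\]
Fix a small $\eta>0$. Define $\hat\beta$ to be a minimizer of $\|\beta'-\Gamma(\beta')\|$ over $\beta'\in[\eta,1-\eta]^{K\times K}$, where
\[
\Gamma_{l,k}(\beta')=\frac{1}{s_{l,k}}\sum_{j\in S_{1k}}\frac{\beta'_{l,k}\,b_{l,j}}{\pi_k(b_j;\beta')},
\]
read as zero if $s_{l,k}=0$. Put $\hat\gamma=(\hat a,\hat\beta)$.

\subsection{Population Size Estimation}

The preliminary estimator is a stabilized form of that of \cite{V17},
\begin{equation}\label{eq:prelim}
\tilde N=\sum_{k=1}^K(n_{0k}+1)\,\frac{1+\sum_l(r_{l,k}+s_{l,k})}{1+\sum_lr_{l,k}}.
\end{equation}
For $H\in\cH_\nu$, let $X_\nu(H)$ be the number of sets $A\subseteq S_0$ of size $\nu$ for which $S(A)$ has type $H$. By (\ref{eq:W}), $E[X_\nu(H)]=\eps^\nu W_\nu(H)m_G(H)$. Hence
\[
\hat m_\nu(H;\gamma)=\frac{E[X_\nu(H)\mid D_0]}{W_\nu(H)}
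\]
has expectation exactly $\eps^\nu m_G(H)$. It can be evaluated from $d_0$ and $\gamma$ alone. Indeed, for $A\subseteq S_0$ the open paths that define $S(A)$ stay inside $S$, and the conditional distribution of the links inside $S$ is given by conditions (i) and (ii) in the proof of Theorem 1.

Put $\hat m_\nu=\hat m_\nu(\cdot\,;\hat\gamma)$ and $\hat\rho=\tilde N\hat m_2/\hat M^2$. For weights $\hat\phi\in\Phi$ the proposed estimator is
\begin{equation}\label{eq:new}
\hat N=\hat M\,\frac{\ip{\psi_{\hat\phi}}{\hat m_1}}{\ip{\hat\phi}{\hat m_2}},
\end{equation}
clipped to the interval $[\tilde N/2,2\tilde N]$ and set to $\tilde N$ if the denominator vanishes. By (\ref{eq:Phi}), the ratio estimates $1/\eps$ whatever the network. The estimator is denoted by $\hat N_\eta$ when $\hat\phi=\phi_\eta(\hat\rho,\hat\gamma)$, and by $\hat N_{\rm path}$ when $\hat\phi$ is (\ref{eq:path}) evaluated at $\hat\gamma$.

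\section{Sufficiency Result}\label{sec:suff}

Links may now be directed, degrees are unrestricted and $T$ may be infinite. The population $G$ ranges over any class that is closed under relabelling of units. The sample space consists of the data that have positive probability for some $G$ in the class. Define
\begin{align*}
e_{l,k}&=\#\{(i,j)\in U_l\times U_k:\ y_{i,j}=1,\ t_i<T,\ t_j>t_i+1\},\\
f_k(b)&=\#\{j\in(S\setminus S_0)\cap U_k:\ b_j=b\},\qquad b\in\{0,1,2,\dots\}^K\setminus\{0\}.
\end{align*}
Thus $e_{l,k}$ counts the links that are known to have failed. It is a function of $d_0$, since $i\in S$ has $y_i^{k+}-\sum_{j\in S\cap U_k}y_{i,j}$ links to unsampled units of $U_k$. Define the \emph{minimal data} to be
\[
d_M=(d_R,\,e,\,f).
\]
A \emph{reordering} assigns a finite wave number between $0$ and $T$ to each unit of $S$, in such a way that $b_j\neq0$ whenever $t_j\geq1$. Let $\mathcal{R}(d_M)$ be the set of reorderings with minimal data $d_M$.

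\textbf{Theorem 1:} For every $K$ and $T$,

(a) $D_M$ is minimal sufficient for $(G,\alpha,\beta)$, and given $D_M=d_M$ the ordering is uniformly distributed on $\mathcal{R}(d_M)$;

(b) if $\beta$ is known, then $D_R$ is minimal sufficient for $(G,\alpha)$.

Since $G$ determines the strata sizes and the population mean, the theorem of \cite{V17} is contained in the sufficiency half of (b) with $T=1$.

\textbf{Proof:} The data $d_0$ has probability zero unless $G$ agrees with the recorded values, so suppose that it agrees. Given $S_0$, induction on the waves shows that the recorded sample and wave numbers arise if and only if

(i) each $j\in S\setminus S_0$ receives an open link from a unit with wave number $t_j-1$, and

(ii) each link $(i,j)$ with $t_i<T$ and $t_j>t_i+1$ is closed.

The conditions in (i), one for each $j$, and the condition (ii) concern disjoint sets of links. Therefore
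\begin{equation}\label{eq:lik}
P(D_0=d_0)=\prod_k\alpha_k^{n_{0k}}(1-\alpha_k)^{N_k-n_{0k}}\ \prod_{l,k}q_{l,k}^{\,e_{l,k}}\ \prod_k\prod_{b\neq0}\Big(1-\prod_lq_{l,k}^{\,b_l}\Big)^{f_k(b)}.
\end{equation}
Agreement with $G$ depends only on $d_R$, and (\ref{eq:lik}) is constant on $\mathcal{R}(d_M)$. This proves sufficiency and uniformity in (a). If $\beta$ is known, the factors involving $q$ are free of the parameter, which proves sufficiency in (b).

Minimality is checked by the criterion of \cite{LS50}. Suppose a sufficient statistic takes the same value at $d_0$ and $d_0'$. Then there is a $c>0$ with $P(D_0=d_0)=c\,P(D_0=d_0')$ for all parameter values. It must be shown that $d_M=d_M'$ in case (a), and that $d_R=d_R'$ in case (b).

Take a population that agrees with $d_0$, and relabel its unsampled units to avoid all labels in $d_0'$. It gives positive probability to $d_0$, hence to $d_0'$, so $S'\subseteq S$. By symmetry $S=S'$. Both data sets agree with this population, so they can differ only in their wave numbers.

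Keep this population fixed. By (\ref{eq:lik}), the ratio of the two probabilities is
\[
\prod_k\{\alpha_k/(1-\alpha_k)\}^{n_{0k}-n_{0k}'}
\]
times a factor free of $\alpha$. Hence $n_{0k}=n'_{0k}$ for all $k$, which proves (b). In case (a) there remains the polynomial identity
\[
\prod_{l,k}q_{l,k}^{\,e_{l,k}}\prod_{k,b}\Big(1-\prod_lq_{l,k}^{\,b_l}\Big)^{f_k(b)}
=c\prod_{l,k}q_{l,k}^{\,e'_{l,k}}\prod_{k,b}\Big(1-\prod_lq_{l,k}^{\,b_l}\Big)^{f'_k(b)}.
\]
Comparing the terms of lowest degree gives $e=e'$ and $c=1$. Suppose that $f\neq f'$, and cancel the factors that appear on both sides. Among the pairs $(k,b)$ with $f_k(b)\neq f'_k(b)$, choose one with the smallest $\sum_lb_l$. Distinct pairs give distinct monomials $\prod_lq_{l,k}^{b_l}$, and a product of two or more of the remaining monomials has larger degree than the chosen one. The chosen monomial therefore has coefficient $-|f_k(b)-f_k'(b)|$ on one side and zero on the other. This contradiction gives $f=f'$.\ \ \ $\Box$

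Expression (\ref{eq:lik}) remains valid when some $\alpha_k=1$, so sufficiency extends to certainty strata. The Rao-Blackwell version of any estimator $\hat\theta$ is now an unweighted average,
\begin{equation}\label{eq:RB}
E[\hat\theta\mid d_M]=\frac{1}{|\mathcal{R}(d_M)|}\sum_{v\in\mathcal{R}(d_M)}\hat\theta^{(v)},
\end{equation}
where $\hat\theta^{(v)}$ is the estimate computed from reordering $v$.

For example, let $K=T=1$, and suppose that two seeds produce two separate linked pairs $\{i,j\}$ and $\{i',j'\}$. Let links be reciprocated, with $i,i'$ of degree one and $j,j'$ of degree two. Given $d_R$, the initial samples $\{i,i'\}$, $\{i,j'\}$, $\{j,i'\}$ and $\{j,j'\}$ have probabilities proportional to $1$, $q$, $q$ and $q^2$. Hence $D_R$ is not sufficient when $\beta$ is unknown. The two middle reorderings share their minimal data and can still be averaged.

\section{Efficiency Result}

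Minimality does not say which function of $D_M$ should be used. That question is settled for the population size in the setting of Section \ref{sec:est}, with $K$, $T$ and $\Delta$ fixed.

Call a sequence of networks and design parameters \emph{admissible} if
\[
\eps\to0,\qquad \eps^2N\to\infty,\qquad(\rho_G,\gamma)\to(\rho^*,\gamma^*),
\]
where $a_k^*>0$, $0<\beta^*_{l,k}<1$ and $\lim w_{l,k}/N>0$ for all $l,k$. The last limit is determined by $\rho^*$. The condition $\eps^2N\to\infty$ says that the expected number of links between seeds diverges. Define the normalized risk of an estimator by
\[
R(\hat N)=\eps^2N\,E\big[(\hat N/N-1)^2\big].
\]
Fix any $\eps_n\to0$ with $n\eps_n^2\to\infty$. Define $\Theta_n(\delta)$ to be the set of networks and design parameters for which each of $|N/n-1|$, $|\eps/\eps_n-1|$, $\|\rho_G-\rho^*\|$ and $\|\gamma-\gamma^*\|$ is at most $\delta$.

\textbf{Theorem 2:} Let $(\rho^*,\gamma^*)$ be the limit of an admissible sequence, and let $0<\eta<\beta^*_{l,k}<1-\eta$ for all $l,k$. Write $I^*=I(\rho^*,\gamma^*)$ and $I_\eta^*=I_\eta(\rho^*,\gamma^*)$, and evaluate $W_2$ at $\gamma^*$. Then $0<I^*_\eta\leq I^*\leq\ip{W_2}{\rho^*}$, and $I_\eta^*\uparrow I^*$ as $\eta\downarrow0$. Moreover:

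(a) Along every admissible sequence with this limit,
\[
\limsup R\big(E[\hat N_\eta\mid D_M]\big)\leq\limsup R(\hat N_\eta)\leq1/I^*_\eta .
\]
(b) With the infimum taken over all estimators based on $D_0$,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{\hat N}\sup_{\Theta_n(\delta)}R(\hat N)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{\hat N}\sup_{\Theta_n(\delta)}R(\hat N)=\frac1{I^*}.
\]
The value is unchanged if $\gamma=\gamma^*$ is known.

(c) If $\rho^*$ vanishes on all types that contain a cycle, then along every admissible sequence with this limit
\[
I^*=\ip{W_2}{\rho^*}=\lim\frac1N\sum_{\tau\text{ in }G}a^{\partial\tau}\kappa(\tau)
\qquad\text{and}\qquad\limsup R(\hat N_{\rm path})\leq1/I^*.
\]

\textbf{Proof:} The claims cited here are proved in the supplementary materials. Some two-unit connected type $H$ has $\rho^*(H)>0$. It lies in $\cH_1\cap\cH_2$, so its indicator belongs to $\Phi$, and a small multiple of that indicator shows that $I^*_\eta>0$. The upper bound on $I^*$ follows from (\ref{eq:LS}). Clearly $I^*_\eta$ is nonincreasing in $\eta$, and inserting a maximizer for $\eta=0$ into (\ref{eq:I}) shows that $I_\eta^*\uparrow I^*$.

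For (a), let $\phi^*=\phi_\eta(\rho^*,\gamma^*)$. Stationarity under rescaling of $\phi^*$ gives
\[
\ip{\phi^*}{\rho^*}=\ip{\phi^{*2}/W_2}{\rho^*}+\eta\|\phi^*\|^2=I^*_\eta .
\]
Claim 2 now gives the second inequality. The first is the Rao-Blackwell theorem, and $E[\hat N_\eta\mid D_M]$ is an estimator by Theorem 1.

For (b), Claim 4 gives the lower bound with $\gamma$ known. If $\lim_\delta\limsup_n\sup_{\Theta_n(\delta)}R(\hat N_\eta)$ exceeded $1/I^*_\eta$, choosing nearly worst parameters as $\delta\to0$ and $n\to\infty$ would produce an admissible sequence that contradicts (a). Letting $\eta\downarrow0$ gives the upper bound.

For (c), Claim 5 shows that $\phi_{\rm path}$ belongs to $\Phi$ and equals $W_2$ on the support of $\rho^*$. The minimum in (\ref{eq:LS}) is therefore zero. The sum over paths comes from Claim 5 and the risk bound from Claim 2.\ \ \ $\Box$

The quantity $\eps^2\ip{W_2}{m_G}$ is the expected number of pairs of seeds whose traced sets overlap or are linked. Such pairs play the part of recaptures. The second term in (\ref{eq:LS}) is the information lost because their expected number depends on features of the network that no single seed reveals.

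When $K=T=1$, let $\ell_1,\ell_2,\ell_3$ be the numbers of paths in $G$ with one, two and three edges. In case (c) the optimal mean squared error is asymptotically
\begin{equation}\label{eq:onewave}
\frac{N^2}{\alpha^2\{\ell_1+(1-q^2)\ell_2+\beta^2\ell_3\}}.
\end{equation}

\section{Markov Chain Monte Carlo}

The risk bounds of Theorem 2 hold without resampling. When the further improvement (\ref{eq:RB}) is wanted and $\mathcal{R}(d_M)$ is too large to list, a chain can be started at the observed ordering, as in \cite{VT17} and \cite{V17}.

At each step, choose a subset of $S$ from a fixed distribution that depends only on $S$. Redraw the wave numbers of its members independently and uniformly from $\{0,\dots,\min(T,|S|)\}$. Accept the proposal if and only if it lies in $\mathcal{R}(d_M)$. No design parameter is needed.

The transition matrix is symmetric, so it preserves the uniform distribution. By Theorem 1, the data at every step then has the same unconditional distribution as $D_0$. The average of $\hat\theta$ over any fixed number of steps therefore has the same expectation as $\hat\theta$ and, by convexity, no larger variance. If the whole of $S$ is chosen with positive probability, the chain is irreducible and the average converges to (\ref{eq:RB}).

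\section{Analytical Study}

Both studies use one stratum and one wave. All figures come from formulas rather than simulation.

\subsection{Study 1: Regular Networks}

Let every unit have degree $\Delta\geq3$, and let the girth tend to infinity; such networks exist by \cite{ES63}. Fix $\beta$, let $\eps\to0$ with $\eps^2N\to\infty$, and define
\[
\chi=P\{\text{Binomial}(\Delta-1,\beta)\geq2\},\qquad
\Xi=1+(1-q^2)(\Delta-1)+\beta^2(\Delta-1)^2 .
\]
Here $\ell_j=N\Delta(\Delta-1)^{j-1}/2$, so Theorem 2(c) gives $\limsup R(\hat N_{\rm path})\leq2/(\Delta\Xi)$.

The Rao-Blackwell estimator of \cite{V17} is $\tilde N_{RB}=E[\tilde N\mid D_R]$, computed with the true $\beta$. Claim 6 shows that $\liminf R(\tilde N_{RB})\geq2\chi^2/\Delta$. Its mean squared error is thus asymptotically at least $\chi^2\Xi$ times that of $\hat N_{\rm path}$, although the latter is not given $\beta$. This factor grows like $\beta^2\Delta^2$. Table \ref{tab:one} gives some values.

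\begin{table}[ht]
\centering
\caption{Rounded bounds on the limiting normalized risk for regular networks of large girth.}\label{tab:one}
\medskip
\begin{tabular}{rrrrr}
\hline
$\Delta$&$\beta$&$\tilde N_{RB}$ (lower bound)&$\hat N_{\rm path}$ (upper bound)&Ratio\\\hline
5&0.5&0.189&0.0500&3.8\\
10&0.2&0.064&0.0267&2.4\\
10&0.5&0.192&0.0071&26.9\\
20&0.5&0.100&0.00095&105.5\\\hline
\end{tabular}
\end{table}

\subsection{Study 2: Short Cycles}

The second term in (\ref{eq:LS}) cannot be dropped. Let the population consist of equally many disjoint cycles $C_4$ and $C_7$, and put $u=m_{C_4}/4-m_{C_7}/7$. In either cycle the types in $\cH_1$ are a unit, an edge and a three-unit path, each occurring once per unit. Hence $u$ vanishes on $\cH_1$, and $\ip{\phi}{u}=0$ for all $\phi\in\Phi$. Counting pairs of seeds by their distance gives
\[
\ip{W_2}{u}=\{1+\tfrac12(1-q^4)\}-\{1+(1-q^2)+\beta^2\}<0 .
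\]
No $\phi\in\Phi$ can therefore equal $W_2$ on the support of the profile, and $I^*<\ip{W_2}{\rho^*}$.

\section{Discussion}

Rao-Blackwellization does not require the tracing probabilities. It requires that the counts $e$ and $f$ be retained, and no coarser reduction is sufficient. For estimating the population size under the conditions of Theorem 2, ignorance of these probabilities costs nothing to first order. Much can be gained, on the other hand, by counting contacts between traced units as recaptures.

Theorem 1 holds for all populations and sample sizes. Theorem 2 is asymptotic, and it assumes reciprocated links, bounded degrees, finitely many waves and a positive density of links within and between all strata. Its sampling fractions are small and of the same order, which excludes a certainty stratum. For a fixed $\eta$ the adaptive estimator is shown to reach $1/I^*_\eta$, so the bound $1/I^*$ is approached as $\eta\downarrow0$.

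The space $\Phi$ grows quickly with $\Delta$ and $T$. The path weights avoid computing it, and an economical description of $\Phi$ would be useful for highly clustered networks. The mixing time of the Markov chain and the small-sample behaviour of (\ref{eq:new}) have not been studied here.

\section{Supplementary Materials}

In Claims 1, 2 and 6, limits and orders of magnitude refer to an admissible sequence. Call $Z=\sum_{i\in U}\xi_i$ a \emph{local sum of order $\nu$} if the terms are uniformly bounded, each $\xi_i$ is determined by the seeds and link states within a fixed distance of $i$, and $\xi_i=0$ unless at least $\nu$ seeds lie within that distance. A sum over nearby pairs is put in this form by assigning each pair to one of its members.

\bigskip

\textbf{Claim 1}: A local sum of order $\nu$ has variance $O(\eps^\nu N)$. If $\nu\in\{1,2\}$, then $E|Z-EZ|^p=O((\eps^\nu N)^{p/2})$ for each fixed $p\geq2$.

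Further, let $Z=\sum_A1\{A\subseteq S_0\}\xi_A$ and $Z'=\sum_A1\{A\subseteq S_0\}\xi'_A$, where $A$ runs over the pairs of units within a fixed distance of each other, and $\xi_A,\xi_A'$ are uniformly bounded functions of the link states within a fixed distance of $A$. Then
\begin{equation}\label{eq:cov}
\Cov(Z,Z')=\eps^2\sum_Aa^AE[\xi_A\xi'_A]+O(\eps^3N).
\end{equation}

\textbf{Proof}: Since degrees are bounded, the units can be coloured with a bounded number of colours so that terms of the same colour depend on disjoint sets of seed indicators and links. This device is standard; see \cite{J04}. For independent centred variables, the inequality of \cite{R70} states that
\[
E\Big|\sum\zeta_i\Big|^p\leq c_p\Big\{\Big(\sum E\zeta_i^2\Big)^{p/2}+\sum E|\zeta_i|^p\Big\}.
\]
Apply it within each colour, using $E|\xi_i-E\xi_i|^p=O(\eps^\nu)$. This gives $E|Z-EZ|^p=O((\eps^\nu N)^{p/2}+\eps^\nu N)$, which proves the first two statements.

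In (\ref{eq:cov}), the diagonal terms contribute the stated sum up to $O(\eps^4N)$. There are $O(N)$ dependent terms with $A\neq A'$. Each has $|A\cup A'|\geq3$ and so contributes $O(\eps^3)$.\ \ \ $\Box$

\bigskip

\textbf{Claim 2}: Let $\varphi(\rho,\gamma)$ be a continuous map into $\Phi$, and suppose that $\phi^*=\varphi(\rho^*,\gamma^*)$ has $\ip{\phi^*}{\rho^*}>0$. With $\eta$ as in Theorem 2, the estimator (\ref{eq:new}) with $\hat\phi=\varphi(\hat\rho,\hat\gamma)$ satisfies
\[
\limsup R(\hat N)\leq\frac{\ip{\phi^{*2}/W_2}{\rho^*}}{\ip{\phi^*}{\rho^*}^2}.
\]

\textbf{Proof}: \emph{A typical event.} Let $Y$ be the number of pairs of seeds within distance $2T+1$ of each other. For $j\notin S_0$, let $b^0_j=(b^0_{l,j})_l$ count the links into $j$ from the seeds of each stratum. Then
\[
Z_{l,k}:=s_{l,k}\{\Gamma_{l,k}(\beta)-\beta_{l,k}\}
=\sum_{j\in U_k\setminus S_0,\ b_j^0\neq0}\beta_{l,k}\,b^0_{l,j}\bigg(\frac{1\{j\in S_{1k}\}}{\pi_k(b^0_j;\beta)}-1\bigg),
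\]
which has mean zero given $S_0$. The variables $n_{0k}$, $r_{l,k}+s_{l,k}$, $s_{l,k}$, $Z_{l,k}$ and $X_1(H)$ are local sums of order one. The variables $r_{l,k}$, $Y$ and $X_2(H)$ are local sums of order two. By Jensen's inequality, $\hat m_\nu(H;\gamma)$ obeys the same central moment bounds as $X_\nu(H)$.

Fix a small $c>0$. Let $\cE$ be the event that each of these variables, including $\hat m_\nu(H;\gamma)$, lies within $c\,\eps^\nu N$ of its mean, where $\nu$ is its order. Claim 1 with $p=6$ gives $P(\cE^c)=O((\eps^2N)^{-3})$.

\emph{The complement.} Stratum $k$ contains at least $w_{k,k}/(4\Delta)$ disjoint edges. Hence $r_{k,k}$ dominates a binomial variable $Z$ whose mean $\mu$ is of order $\eps^2N$. For a positive integer $p$,
\[
E(1+Z)^{-p}\leq p!\,E\big[\{(Z+1)\cdots(Z+p)\}^{-1}\big]\leq p!\,\mu^{-p}.
\]
The numerator of each term in (\ref{eq:prelim}) is $O((|S_0|+1)^2)$, and $|S_0|/(\eps N)$ has bounded moments of every order. By the Cauchy-Schwarz inequality, so has $\tilde N/N$. Because of the clipping, the same holds for $\hat N/N$. Therefore
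\begin{equation}\label{eq:bad}
E[(\hat N/N-1)^2;\cE^c]=O(P(\cE^c)^{1/2})=o((\eps^2N)^{-1}).
\end{equation}

\emph{The design parameters.} In $\Gamma_{l,k}$, a unit linked to exactly one seed contributes a term that does not depend on $\beta'$. At most $\Delta Y$ units are linked to two or more seeds. On $\cE$, the count $Y$ is $O(\eps^2N)$ and $s_{l,k}$ is of order $\eps N$. So $\Gamma$ has Lipschitz constant $O(\eps)$ on $[\eta,1-\eta]^{K\times K}$, which is eventually at most $1/2$. By the definition of $\hat\beta$,
\[
\tfrac12\|\hat\beta-\beta\|\leq\|\hat\beta-\Gamma(\hat\beta)\|+\|\beta-\Gamma(\beta)\|\leq2\|\beta-\Gamma(\beta)\|.
\]
Let $\sigma$ be one plus the sum of the absolute deviations of the order-one variables from their means, all divided by $\eps N$. On $\cE$ it follows that
\[
\|\hat\gamma-\gamma\|+\big|\hat M/(\eps N)-1\big|=O(\sigma)\qquad\text{and}\qquad\sigma=O(c)+o(1).
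\]
By Claim 1, the $L^6$ norm of $\sigma$ is $O((\eps N)^{-1/2})=o((\eps^2N)^{-1/2})$.

\emph{Substitution of $\hat\gamma$.} Put $x_\nu=\hat m_\nu/(\eps^\nu N)$ and $x_\nu^0=\hat m_\nu(\cdot\,;\gamma)/(\eps^\nu N)$. The statistic $\hat m_\nu(H;\gamma)$ is a sum over $A\subseteq S_0$ of the terms $P(S(A)\text{ has type }H\mid D_0)/W_\nu(H)$. At most $|S_0|$ terms are nonzero when $\nu=1$, and at most $Y$ when $\nu=2$.

By (i) and (ii) in the proof of Theorem 1, the sets of links entering different units remain independent given $D_0$. Each term thus involves a bounded number of links, and it belongs to a fixed finite family of rational functions of $\gamma$ with positive denominators. These functions are Lipschitz near $\gamma^*$. Hence $\|x_\nu-x^0_\nu\|=O(\sigma)$ on $\cE$, and in particular $\|x_1-\rho_G\|=O(\sigma)$.

\emph{Linearization.} Since $E[r_{l,k}]=\alpha_kE[r_{l,k}+s_{l,k}]$, the ratio $\tilde N/N$ is within $O(c)+o(1)$ of $1$ on $\cE$. Likewise $x_2$ and $\hat\rho$ are within $O(c)+o(1)$ of $\rho^*$, and $\hat\gamma$ is within $O(c)+o(1)$ of $\gamma^*$. Each also converges to the stated value in probability, so $\hat\phi\to\phi^*$ in probability.

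If $c$ is small enough, then eventually on $\cE$ the weights $\hat\phi$ are bounded, $\ip{\hat\phi}{x_2}\geq\ip{\phi^*}{\rho^*}/2$, and the clipping is inactive. Applying (\ref{eq:Phi}) to $G$ gives
\[
\frac{\hat N}{N}=\frac{\hat M}{\eps N}\bigg(1+\frac{\ip{\psi_{\hat\phi}}{x_1-\rho_G}-\ip{\hat\phi}{x_2-\rho_G}}{\ip{\hat\phi}{x_2}}\bigg).
\]
Since $(\eps^2N)^{1/2}(x_2^0-\rho_G)$ is bounded in $L^6$, the variable
\[
1_{\cE}\,(\eps^2N)^{1/2}\bigg(\frac{\hat N}N-1+\frac{\ip{\phi^*}{x_2^0-\rho_G}}{\ip{\phi^*}{\rho^*}}\bigg)
\]
is bounded in $L^6$ and tends to zero in probability. It therefore tends to zero in $L^2$.

Finally, $E[x_2^0]=\rho_G$, and conditioning does not increase a variance. By (\ref{eq:cov}) and (\ref{eq:W}),
\[
\eps^2N\Var\ip{\phi^*}{x^0_2}\leq\frac{\Var\ip{\phi^*/W_2}{X_2}}{\eps^2N}=\ip{\phi^{*2}/W_2}{\rho_G}+O(\eps).
\]
Together with (\ref{eq:bad}), this proves the claim.\ \ \ $\Box$

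\bigskip

In Claims 3 and 4, $\gamma=\gamma^*$ throughout, and $V$ denotes the linear span of the vectors $m_F$ over all networks $F$.

\textbf{Claim 3}: As $\bar\rho\to\rho^*$ through nonnegative vectors, $\limsup I(\bar\rho,\gamma^*)\leq I^*$. If all entries of $\bar\rho$ are positive, there is a $u\in V$ that vanishes on $\cH_1$ and satisfies
\[
\sum_{H\in\cH_2}W_2(H)\frac{\{\bar\rho(H)-u(H)\}^2}{\bar\rho(H)}=I(\bar\rho,\gamma^*).
\]

\textbf{Proof}: Write $\bar\rho=(1-\zeta)\rho^*+\xi$ with a scalar $\zeta\geq0$ and a vector $\xi\geq0$, both tending to zero. Since $2\phi-\phi^2/W_2\leq W_2$, definition (\ref{eq:I}) gives $I(\bar\rho,\gamma^*)\leq(1-\zeta)I^*+\ip{W_2}{\xi}$. This proves the first statement.

Let $V_0$ consist of the restrictions to $\cH_2$ of those vectors in $V$ that vanish on $\cH_1$. A linear functional on $V$ factors through restriction to $\cH_1$ exactly when it vanishes on the kernel of that restriction. Hence $\Phi=V_0^\perp$. If $\phi$ attains $I(\bar\rho,\gamma^*)$, stationarity says that $u=\bar\rho-\bar\rho\phi/W_2$ lies in $\Phi^\perp=V_0$. For this $u$ the displayed sum is $\ip{\phi^2/W_2}{\bar\rho}$, which equals $I(\bar\rho,\gamma^*)$ because $\ip{\phi}{u}=0$.\ \ \ $\Box$

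\bigskip

\textbf{Claim 4}: For $0<\delta<1$, and with $\Theta_n(\delta)$ restricted to $\gamma=\gamma^*$,
\[
\liminf_{n\to\infty}\ \inf_{\hat N}\sup_{\Theta_n(\delta)}R(\hat N)\geq\frac{(1-\delta)^2}{(1+\delta)\,I^*}.
\]

\textbf{Proof}: The argument constructs a least favourable submodel in the sense of \cite{S56}. Its populations are random unions of small networks, a device also used for graph sampling lower bounds by \cite{KW18}.

\emph{The submodel.} Choose finitely many networks $F_i$ whose vectors $m_{F_i}$ span $V$, with the profile of $F_1$ close to $\rho^*$. Choose $\lambda_i>0$ with $\sum_i\lambda_i|F_i|=1$ and with nearly all weight on $F_1$. Then $\bar\rho=\sum_i\lambda_im_{F_i}$ has positive entries. It can be made as close to $\rho^*$ as desired, and is taken within $\delta/2$.

Take $u$ from Claim 3 and write $\bar\rho+u=\sum_iv_im_{F_i}$. For $|h|\leq h_0$ define
\[
\lambda_i(h)=\lambda_i+hv_i,\qquad
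\bar\rho_h=\sum_i\lambda_i(h)m_{F_i}=(1+h)\bar\rho+hu,\qquad
\eps=\frac{\eps_n}{1+h},
\]
where $h_0$ is small enough that every $\lambda_i(h)$ is positive. On $\cH_1$ one has $\bar\rho_h=(1+h)\bar\rho$. In particular $\sum_i\lambda_i(h)|F_i|=1+h$.

Fix a large $L$. Form the population from $B=\lfloor n/L\rfloor$ independent blocks. Each block is a disjoint union of independent Poisson$(L\lambda_i(h))$ numbers of copies of the $F_i$. Responses are constant, and labels are independent and uniform on $[0,1]$. Then $N/(BL)$ and $m_G/(BL)$ have means $1+h$ and $\bar\rho_h$, and variances $O(1/n)$. For small $h_0$, the resulting parameter lies in $\Theta_n(\delta)$ except with probability $O(1/n)$, uniformly in $h$.

Let the statistician be told the block of each sampled unit. The labels carry no information, so the data amounts to $B$ independent observations $x$. Each is the isomorphism class of the sample in one block, including its wave numbers. Let $P_h(x)$ be its probability and $\nu(x)$ its number of seeds. It is shown next that the Fisher information of one block satisfies
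\begin{equation}\label{eq:info}
\sum_x\frac{\{\partial_hP_h(x)\}^2}{P_h(x)}\leq\eps_n^2\{LJ(h)+c_1\}+O_L(\eps_n^3),
\end{equation}
uniformly in $|h|\leq h_0$. Here $c_1$ does not depend on $L$ or $n$, the constant in $O_L$ may depend on $L$, and
\[
J(h)=\sum_{H\in\cH_2}W_2(H)\,\frac{\big[\partial_h\{\bar\rho_h(H)(1+h)^{-2}\}\big]^2}{\bar\rho_h(H)(1+h)^{-2}}.
\]
The function $J$ is continuous, and $J(0)=I(\bar\rho,\gamma^*)$ by Claim 3.

\emph{The information in one block.} Let $\omega$ run over the finitely many pairs consisting of an index $i$ and a possible nonempty sample from $F_i$, with its wave numbers. The numbers $n_\omega$ of copies showing outcome $\omega$ are independent Poisson variables. Their means $\Lambda_h(\omega)$ equal $\eps_n^{\nu(\omega)}$ times a function that is positive and smooth in $(h,\eps_n)$, down to $\eps_n=0$. With $\Lambda_h=\sum_\omega\Lambda_h(\omega)$,
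\[
P_h(x)=e^{-\Lambda_h}\sum\prod_\omega\frac{\Lambda_h(\omega)^{n_\omega}}{n_\omega!},
\]
where the sum runs over the finitely many vectors $(n_\omega)$ that produce $x$. Each such vector has $\sum_\omega n_\omega\nu(\omega)=\nu(x)$.

Two facts follow. First, $|\partial_h\log P_h(x)|=O_L(\nu(x)+1)$, uniformly in $x$. Second, for each of the finitely many possible $x$ with $\nu(x)\leq2$, there is a smooth positive function $g_x$ such that
\[
P_h(x)=\eps_n^{\nu(x)}\{g_x(h)+O_L(\eps_n)\},\qquad
\partial_hP_h(x)=\eps_n^{\nu(x)}\{g_x'(h)+O_L(\eps_n)\}.
\]
A connected sample comes from a single copy. If it has type $H$ and $\nu\in\{1,2\}$ seeds, then
\begin{equation}\label{eq:g}
g_x(h)=L\,c_x\,\bar\rho_h(H)(1+h)^{-\nu},
\end{equation}
where $c_x$ is the part of the sum (\ref{eq:W}) due to wave assignments isomorphic to $x$. The $c_x$ for a given $H$ and $\nu$ add up to $W_\nu(H)$. The contributions to (\ref{eq:info}) are as follows.

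\begin{itemize}
\item \emph{One seed.} Here $H\in\cH_1$, so (\ref{eq:g}) does not depend on $h$. The contribution is $O_L(\eps_n^3)$.
\item \emph{No seeds.} The leading term of $\Lambda_h$ is $\eps_n\sum_{\nu(x)=1}g_x$, which does not depend on $h$. So $\partial_h\Lambda_h=O_L(\eps_n^2)$, and the contribution is $O_L(\eps_n^4)$.
\item \emph{Two seeds, connected sample.} By (\ref{eq:g}), the contribution is $\eps_n^2LJ(h)+O_L(\eps_n^3)$.
\item \emph{Two seeds, two components.} The seeds lie in different copies or in the same copy. Accordingly $g_x=L^2g_{x,2}+Lg_{x,1}(h)$, with both coefficients free of $L$ and with $g_{x,1}\geq0$. Each component is a possible one-seed sample, and $g_{x,2}$ is proportional to the product of the two one-seed coefficients. It is therefore positive and free of $h$. Hence $(g_x')^2/g_x\leq(g_{x,1}')^2/g_{x,2}$, and the contribution is at most $c_1\eps_n^2+O_L(\eps_n^3)$.
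\item \emph{Three or more seeds.} For $\nu\geq3$ one has $(\nu+1)^2\leq3\nu(\nu-1)(\nu-2)$. The third factorial moment of the number of seeds is $O_L(\eps_n^3)$, and so is the contribution.
\end{itemize}
This proves (\ref{eq:info}).

\emph{The risk.} Give $h$ a continuously differentiable prior density on $[-h_0,h_0]$ that vanishes at the endpoints and has finite Fisher information $c_2$. The van Trees inequality \citep{GL95} bounds the mean squared error of any estimator of $h$, averaged over the prior, from below by $1/(\bar I+c_2)$, where $\bar I$ is the prior mean of the Fisher information of the data. It applies here because $P_h(x)$ is smooth and positive, and the bound on its logarithmic derivative permits differentiation under the sum over $x$. Since $n\eps_n^2\to\infty$, any estimators $\hat h$ satisfy
\begin{equation}\label{eq:vt}
\liminf_n\ n\eps_n^2\,E(\hat h-h)^2\geq\frac{1}{\sup_{|h|\leq h_0}J(h)+c_1/L}.
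\end{equation}

Let $\hat N$ have maximal risk $\bar R_n$ over $\Theta_n(\delta)$. Clipping it to $[(1-\delta)n,(1+\delta)n]$ does not increase that risk, and makes $\hat h=\hat N/(BL)-1$ bounded. Now
\[
\hat h-h=\frac{\hat N-N}{BL}+\Big(\frac{N}{BL}-1-h\Big).
\]
The last term has mean square $O(1/n)$. Parameters outside $\Theta_n(\delta)$ contribute $O(1/n)$ to $E(\hat h-h)^2$. For parameters inside it, the mean squared error of $\hat N$ is at most $\bar R_nN/\eps^2$. Minkowski's inequality therefore gives
\[
\big\{n\eps_n^2E(\hat h-h)^2\big\}^{1/2}\leq\frac{n}{BL}\bigg\{\frac{(1+\delta)\bar R_n}{(1-\delta)^2}\bigg\}^{1/2}+O(\eps_n).
\]
Combine this with (\ref{eq:vt}). Then let $L\to\infty$, $h_0\to0$ and $\bar\rho\to\rho^*$, in that order, and use the first statement of Claim 3.\ \ \ $\Box$

\bigskip

\textbf{Claim 5}: For every network $F$, $\ip{\phi_{\rm path}}{m_F}=\sum_{\tau\text{ in }F}a^{\partial\tau}\kappa(\tau)$. Moreover $\phi_{\rm path}\in\Phi$, and $\phi_{\rm path}(H)=W_2(H)$ whenever $H$ is a tree.

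\textbf{Proof}: If $\tau$ is covered, then $S(\partial\tau)$ contains $\tau$ and is connected, so its type lies in $\cH_2$. Summing (\ref{eq:path}) over the sets $C$ gives the identity.

The summand $a^{\partial\tau}\kappa(\tau)$ depends only on the sequence of strata along $\tau$, and it vanishes if $\tau$ has more than $2T+1$ edges. For membership in $\Phi$ it thus suffices to express the number of oriented paths with strata $(k_0,\dots,k_\ell)$, where $1\leq\ell\leq2T+1$, linearly in the counts of types in $\cH_1$.

Count these paths by their first $\ell$ units $(i_0,\dots,i_{\ell-1})$. The number of choices for the last unit is $y_{i_{\ell-1}}^{k_\ell+}$ minus the number of neighbours of $i_{\ell-1}$ in $U_{k_\ell}$ that are already on the path. The total over all such initial paths with a given set of units depends only on the type of that set. This type lies in $\cH_1$: take a middle unit as the seed, open the links of the path that point away from it, and close all other links.

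Finally, let $C$ induce a tree. Each pair $A\subseteq C$ is joined by exactly one path $\tau$ in $C$. If $S(A)=C$, the shortest open paths from $A$ to the units of $\tau$ lie in $C$, and therefore in $\tau$. So $\tau$ is covered, and (\ref{eq:path}) reduces to (\ref{eq:W}).\ \ \ $\Box$

\bigskip

\textbf{Claim 6}: In Study 1, $\liminf R(\tilde N_{RB})\geq2\chi^2/\Delta$.

\textbf{Proof}: Let $Z=r_{1,1}/2$ be the number of edges joining two seeds, and let $\mu=EZ=\eps^2N\Delta/2$. Here $\tilde N=(n_{01}+1)(\Delta n_{01}+1)/(2Z+1)$. On the event $\cE$ of Claim 2,
\[
\frac{\tilde N}{N}=1-\frac{Z-\mu}{\mu}+O\bigg(\Big(\frac Z\mu-1\Big)^2+\Big|\frac{n_{01}}{\eps N}-1\Big|+\frac1\mu\bigg).
\]
Other stabilizing constants, such as those of \cite{V17}, affect only the term $1/\mu$. Both $\tilde N/N$ and $Z/\mu$ are bounded in $L^4$, and $P(\cE^c)=O(\mu^{-3})$. With Claim 1 it follows that
\begin{equation}\label{eq:lin}
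\tilde N/N-1=-(Z-\mu)/\mu+o(\mu^{-1/2})\qquad\text{in }L^2.
\end{equation}

Call a tree a \emph{double star} if it has exactly two units that are not leaves, its centres, and each centre is adjacent to at least two leaves. Let $Q$ be the number of components of the sampled graph that are double stars. It is a function of $D_R$. Let $Q'$ be the number of edges whose two ends are seeds that each have at least two open links to units off the edge.

Consider an edge with at most two seeds within distance three of it. Suppose it joins the centres of a double star counted by $Q$. If a centre were not a seed, all of its leaves would be seeds and the other half of the tree would need a third. So the centres are the two seeds, and the edge is counted by $Q'$. Conversely, if the edge is counted by $Q'$, the large girth and the absence of other nearby seeds make its component a double star centred on it.

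Hence $Q-Q'$ is a local sum of order three, and its variance is $o(\mu)$. Applying (\ref{eq:cov}) to $Z$ and $Q'$ then gives
\[
\Var Z\sim\mu,\qquad\Var Q\sim\chi^2\mu,\qquad\Cov(Z,Q)\sim\chi^2\mu.
\]
Since $Q$ is a function of $D_R$, expression (\ref{eq:lin}) yields
\[
\Cov(\tilde N_{RB}/N,Q)=\Cov(\tilde N/N,Q)\to-\chi^2.
\]
By the Cauchy-Schwarz inequality, $\Var(\tilde N_{RB}/N)\geq(1+o(1))\chi^2/\mu$. Multiplying by $\eps^2N$ completes the proof.\ \ \ $\Box$

\end{document}
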